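\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nl}[1]{\|#1\|_{[\lambda]}}

\begin{document}

\title{Local limit bounds for measurable functions of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a standardized function of countably many independent random variables, with finite Efron--Stein sum. Dung bounded the Wasserstein distance from $F$ to the normal law by a variance term and a Lyapunov ratio $\cL_3(F)$. We replace the variance term by a larger term of Efron--Stein type and show that the Lipschitz constant of the test function can then be replaced by its supremum norm, and even by its $L^1$ norm. This holds for test functions with frequencies at most $1/(2\cL_3(F))$, a range that is optimal up to a constant. For integer-valued functionals satisfying a bound on second differences and an aperiodicity condition, we deduce bounds in total variation and for point probabilities, with no logarithmic loss. As applications we obtain local limit theorems with error $O(\sigma^{-2})$, where $\sigma^2$ is the variance, for degree counts in sparse Erd\H{o}s--R\'enyi and geometric graphs, and for triangle counts in $G(n,p)$ with $np$ large and $p\le n^{-1/2}$.
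\end{abstract}
\noindent\emph{Keywords:} Stein's method, Difference operators, Local limit theorem, Total variation distance, Random graphs.\\
\emph{2020 Mathematics Subject Classification:} 60F05, 60E10, 05C80.

\section{Introduction}

One way to prove a central limit theorem for a nonlinear statistic is to study how it changes when one input is resampled. Chatterjee \cite{Cha} turned this idea into a Wasserstein bound, and Lachi\`eze-Rey \& Peccati \cite{LRP} into a Kolmogorov bound. Decreusefond \& Halconruy \cite{DH} and Dung \cite{Dung} treated functionals
$$F=F(X_1,X_2,\dots)$$
of infinitely many independent random variables.

Let us recall the main result of \cite{Dung}. Write $\D_iF=F-E_i[F]$, where $E_i$ integrates out $X_i$, and put
$$G_i=E[\D_iF\,|\,X_1,\dots,X_i],\qquad Z=\sum_iG_i\,\D_iF,\qquad \cL_r(F)=\sum_iE|\D_iF|^r.$$
If $F$ has mean zero and variance one and $N$ is standard normal, Theorem 3.1 of \cite{Dung} and the Efron--Stein inequality give
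\begin{equation}\label{dung}
\begin{split}
|E[g(F)]-E[g(N)]|&\le\Big(\sqrt{2/\pi}\,E|1-Z|+2\cL_3(F)\Big)\|g'\|_\infty\\
&\le 2\Big(\sqrt{\cL_2(Z)}+\cL_3(F)\Big)\|g'\|_\infty .
\end{split}
\end{equation}
Theorem 3.3 of the same paper is a Kolmogorov bound with two more terms. Further Wasserstein and Kolmogorov bounds are due to Privault \& Serafin \cite{PS} and D\"obler \cite{Dob}; see \cite{LPS,TY} for Poisson functionals and \cite{FK} for $p$-Wasserstein bounds.

In a typical problem these bounds have order $n^{-1/2}$. They then say nothing about the relative error on an interval of length $n^{-1/2}$, or at a single lattice point. Such local questions have been studied under further structure. Penrose \& Peres \cite{PP} proved local limit theorems, without rates, for geometric functionals. Fang \cite{Fang} obtained total variation bounds from a Stein coupling and a conditional smoothness estimate. R\"ollin \& Ross \cite{RR} obtained local rates by interpolation between metrics. Barbour, R\"ollin \& Ross \cite{BRR} and Barbour, Braunsteins \& Ross \cite{BBR} used concentration inequalities, and for degree counts they came within logarithmic factors of the order $\sigma^{-2}$ that holds for sums of independent variables.

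Our aim is to give \eqref{dung} itself a local form. Let $\cB_\lambda$ be the class of functions
\begin{equation}\label{band}
g(x)=\int_{[-\lambda,\lambda]}e^{\ii tx}\,\omega(dt),
\end{equation}
where $\omega$ is a finite complex measure. The variable $Z$ is the integral of an explicit random function $K$, defined in \eqref{K}. If $\Delta_jK$ is the change in $K$ when $X_j$ is resampled, we put
$$V_\lambda^2=\frac12\sum_jE\sup_{g\in\cB_\lambda,\ \|g\|_\infty\le1}\Big|\int g\,\Delta_jK\Big|^2,\qquad V_\infty^2=\frac12\sum_jE\|\Delta_jK\|_{L^1}^2 .$$
Then $\sqrt{\cL_2(Z)}=V_0\le V_\lambda\le V_\infty$. Theorem \ref{main} states that, if $\cL_2(F)<\infty$ and $\lambda\cL_3(F)\le1/2$, then for all $g\in\cB_\lambda$
\begin{equation}\label{intro}
|E[g(F)]-E[g(N)]|\le C\big(V_\lambda+\cL_3(F)+\lambda V_\lambda^2\big)\min\big(\|g\|_\infty,\|g\|_{L^1}\big),
\end{equation}
where $C$ is absolute. No smoothness, boundedness or arithmetic condition is imposed on $F$.

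To see the gain, put $\eps=V_\infty+\cL_3(F)$ and $\lambda=1/(2\eps)$. For a bump $g\in\cB_\lambda$ of height one and width of order $\eps$, an error of $\eps\|g'\|_\infty$ is of order one. A Kolmogorov bound of order $\eps$ gives an error of order $\eps$, which is the size of $E[g(N)]$. The bound \eqref{intro} gives $\eps^2$.

Higher frequencies see the arithmetic of $F$, and we measure it by an explicit constant $\tau$ built from first and second differences. If $F=(W-\mu)/\sigma$ with $W$ integer-valued, Theorem \ref{lattice} shows that $C(1+\tau^2)\eps$ bounds both the total variation error and $\sigma$ times the largest error in a point probability. This removes the logarithmic factors for the degree counts studied in \cite{BRR,BBR}, and it improves the rate of \cite{RR} for triangles in sparse graphs.

The stronger conclusion has a price. Since $V_\lambda\ge E|1-Z|$, we do not obtain a smaller Wasserstein bound than \eqref{dung}. Some enlargement is necessary, because \eqref{intro} is false with $\sqrt{Var(Z)}$ in place of $V_\lambda$ (Remark \ref{sharp}). For the locally dependent functionals of \cite[Proposition 3.4]{Dung}, our $\eps$ is at most a constant times the Wasserstein bound given there.

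Several ingredients come from earlier work. Random kernels such as $K$ are standard in Stein's method \cite{CS}, and applying the method to characteristic functions is due to Tikhomirov \cite{Tik}. Repeated integration by parts is the usual way to treat densities on Wiener space \cite{HLN}. Lemma \ref{high} is a Fourier version of the idea in \cite{RR} that concentration of jump rates forces smoothness. The step that we believe to be new is Lemma \ref{split}. It writes the Stein error as the transform of a small measure plus a remainder that can be summed over dyadic frequencies, and this is what avoids the logarithm.

Section 2 introduces $K$ and proves an integration by parts formula. Section 3 contains the main theorems, and Section 4 the applications.

\section{Integration by parts based on difference operators}

Let $X=(X_1,X_2,\dots)$ have independent coordinates with values in a measurable space. Let $X',X''$ be independent copies of $X$, and let $E',E''$ integrate over them. For a function $U$ of $X$, we obtain $T_iU$ by replacing $X_i$ with $X_i'$, and $S_iU$ by replacing $X_i$ with $X_i''$. We write $\Delta_iU=U-T_iU$ and $\cF_i=\sigma(X_1,\dots,X_i)$. Thus $\D_iU=E'[\Delta_iU]$ and $\cL_2(U)=\frac12\sum_iE|\Delta_iU|^2$.

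The norm of $L^r(P)$ is $\|\cdot\|_r$ and that of $L^r(\R)$ is $\|\cdot\|_{L^r}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. In Sections 2 and 3, $C$ denotes absolute constants.

Throughout, $F=F(X)\in L^2(P)$ is real and $\cL_2(F)<\infty$. The variables $G_i=E[\D_iF|\cF_i]$ are the martingale increments of $F$, so $\sum_iE[G_i^2]=Var(F)$. We use two known facts, for complex-valued $U=U(X)$:
\begin{align}
E[(F-E[F])U]&=\sum_iE[G_i\,\Delta_iU],&&U\in L^2(P),\label{cov}\\
E|U-E[U]|^2&\le\cL_2(U),&&U\in L^1(P).\label{ES}
\end{align}
The first is the covariance formula of \cite{DH} and \cite[Theorem 2.1]{Dung}. The second is the Efron--Stein inequality. It holds for integrable $U$ because the martingale increments of $U$ are $E[\D_iU|\cF_i]$.

\begin{defn}
For $a\in\R$ let $\chi_a(u)=\ind_{\{u\ge-a\}}-\ind_{\{u\ge0\}}$. We define
\begin{equation}\label{K}
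K(u)=\sum_iG_i\,E''[\chi_{F-S_iF}(u)],\qquad Z_t=\int e^{\ii tu}K(u)\,du .
\end{equation}
\end{defn}

Since $\|\chi_a\|_{L^1}=|a|$ and $\cL_2(F)<\infty$, the series converges absolutely in $L^1(P\otimes du)$. We have $Z_0=Z$, $E[Z]=Var(F)$ and, for Lipschitz $f$,
\begin{equation}\label{chain}
\sum_iG_i\,\D_if(F)=\int f'(F+u)K(u)\,du .
\end{equation}
H\"older's inequality and $E'|\Delta_iF|^2=(\D_iF)^2+E_i(\D_iF)^2$ give
\begin{equation}\label{first}
E\int|u|\,|K(u)|\,du\le\frac12\sum_iE\big[|G_i|\,|\Delta_iF|^2\big]\le\cL_3(F).
\end{equation}

For a continuous function $w$ on $[-\lambda,\lambda]$ put $\nl{w}=\sup|\int w\,d\omega|$. The supremum is over the measures $\omega$ for which the function \eqref{band} is bounded by one; we call them admissible. Inside this norm the variable is always $t$. In this notation
$$V_\lambda^2=\frac12\sum_jE\nl{\Delta_jZ_t}^2 .$$

\begin{lem}\label{norm}
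For continuous $w,w_1,w_2$ and real $x,y$ we have

(i) $\sup|w|\le\nl{w}$ and $\nl{e^{\ii tx}}=1$,

(ii) $\nl{w_1w_2}\le\nl{w_1}\nl{w_2}$,

(iii) $\nl{t}\le\lambda$ and $\nl{e^{\ii tx}-e^{\ii ty}}\le\lambda|x-y|$.
\end{lem}
\begin{proof}
Point masses are admissible, and $(i)$ follows. If $\omega$ is admissible, so is $e^{\ii tx}\omega(dt)$ for every $x$. Hence the transform of $w_2\,\omega$ is bounded by $\nl{w_2}$, which gives $(ii)$. Point $(iii)$ is Bernstein's inequality $\|g'\|_\infty\le\lambda\|g\|_\infty$ for $g\in\cB_\lambda$.
\end{proof}

As a supremum of integrals, this norm also satisfies the triangle inequality for expectations and for uniformly convergent series.

\begin{lem}\label{ibp}
Suppose that $E[F]=0$, $E[F^2]=1$, $V_\lambda<\infty$ and $\lambda\cL_3(F)\le1/2$. For $|t|\le\lambda$ put $z(t)=E[Z_t]$ and $\tilde Z_t=Z_t-z(t)$.

(i) We have $\|\tilde Z_t\|_2^2\le\cL_2(Z_t)\le V_\lambda^2$.

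(ii) We have $z(t)=1+\ii t\beta(t)$ with $\nl{\beta}\le\cL_3(F)$, and $\nl{1/z}\le2$.

(iii) If $Y=Y(X)\in L^2(P)$ is complex-valued and $\cL_2(Y)<\infty$, then
\begin{equation}\label{IBP}
\ii t\,z(t)E[Ye^{\ii tF}]=E[FYe^{\ii tF}]-\sum_jE[G_j\,\Delta_jY\,e^{\ii tT_jF}]-\ii tE[Y\tilde Z_te^{\ii tF}].
\end{equation}
In particular, for $t\ne0$,
\begin{equation}\label{decay}
|E[Ye^{\ii tF}]|\le\frac2{|t|}\Big(\|Y\|_2+\sqrt{2\cL_2(Y)}\Big)+2V_\lambda\|Y\|_2 .
\end{equation}
\end{lem}
\begin{proof}
$(i)$ Use \eqref{ES} and Lemma \ref{norm}, $(i)$.

\noindent$(ii)$ Take $\beta(t)=E\int K(u)\int_0^ue^{\ii tv}\,dv\,du$ and use \eqref{first}. Then $\nl{z-1}\le1/2$, and the geometric series gives $\nl{1/z}\le2$.

\noindent$(iii)$ We have $\Delta_j(Ye^{\ii tF})=Y\Delta_je^{\ii tF}+\Delta_jY\,e^{\ii tT_jF}$. By \eqref{chain}, the series $\sum_jG_j\D_je^{\ii tF}$ converges in $L^1(P)$ to $\ii tZ_te^{\ii tF}$. For bounded $Y$, \eqref{IBP} is therefore \eqref{cov} with $U=Ye^{\ii tF}$.

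In general, project $Y$ onto the disc of radius $M$. This increases neither $|Y|$ nor $|\Delta_jY|$. Since $Z_t\in L^2(P)$ and $\sum_jE|G_j\Delta_jY|\le\sqrt{2\cL_2(Y)}$, we may let $M\to\infty$ by dominated convergence. Finally, \eqref{decay} follows from $|z|\ge1/2$ and the Cauchy--Schwarz inequality.
\end{proof}

To estimate $V_\infty$ we use first and second differences. Put
$$a_i=E''|F-S_iF|,\qquad a_{ij}=E''|\Delta_j(F-S_iF)|,\qquad \Lambda^2=\sum_jE\Big(\sum_ia_{ij}\Big)^2 .$$
Since $a_{jj}=|\Delta_jF|$, we have $2\cL_2(F)\le\Lambda^2$. We write $V_\infty(F)$ and $\Lambda(F)$ when the functional has to be specified.

\begin{prop}\label{Vbound}
(i) We always have
$$V_\infty^2\le\sum_jE\Big(\sum_i|G_i|\,a_{ij}\Big)^2+\sum_jE\Big(\sum_i|\Delta_jG_i|\,a_i\Big)^2 .$$

(ii) If $|\Delta_iF|\le L$ for all $i$, then $V_\infty^2\le5L^2\Lambda^2$ and $\cL_3(F)\le L\Lambda^2$.

(iii) With $A_j=\{i:\D_j\D_iF\ne0\}$,
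$$V_\infty^2\le32\sum_j|A_j|\sum_{i\in A_j}E|\D_iF|^4,\qquad\Lambda^2\le16\sum_j|A_j|\sum_{i\in A_j}E|\D_iF|^2 .$$
\end{prop}
\begin{proof}
$(i)$ Let $k_i=E''[\chi_{F-S_iF}]$. Because $\|\chi_a-\chi_b\|_{L^1}=|a-b|$, we have $\|k_i\|_{L^1}\le a_i$ and $\|\Delta_jk_i\|_{L^1}\le a_{ij}$. The identity $\Delta_j(G_ik_i)=G_i\Delta_jk_i+\Delta_jG_i\,T_jk_i$ gives
$$\|\Delta_jK\|_{L^1}\le\sum_i|G_i|\,a_{ij}+\sum_i|\Delta_jG_i|\,T_ja_i .$$
Exchanging $X_j$ and $X_j'$ turns the last sum into $\sum_i|\Delta_jG_i|\,a_i$.

\noindent$(ii)$ Here $|\D_iF|$, $|G_i|$ and $a_i$ are at most $L$, so $\cL_3(F)\le L\cL_2(F)$. We have $\Delta_jG_i=0$ for $i<j$, and $\Delta_jG_i=E[\Delta_j\D_iF\,|\,\cF_i,X_j']$ for $i\ge j$. Hence $|\Delta_jG_i|\le E[a_{ij}|\cF_i,X_j']$. The dual form of Doob's maximal inequality yields
$$\Big\|\sum_iE[a_{ij}|\cF_i,X_j']\Big\|_2\le2\Big\|\sum_ia_{ij}\Big\|_2,$$
and we conclude by $(i)$.

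\noindent$(iii)$ If $i\notin A_j$, then $\D_iF$ does not depend on $X_j$. Since $F-S_iF=\D_iF-S_i\D_iF$, both $a_{ij}$ and $\Delta_jG_i$ vanish. For $i\in A_j$, the $L^r(P)$ norms of $G_i$, $\Delta_jG_i$, $a_i$ and $a_{ij}$ are at most $1$, $2$, $2$ and $4$ times $\|\D_iF\|_r$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Stein's method for local normal approximation}

In this section $E[F]=0$ and $E[F^2]=1$, except in Lemma \ref{high}.

\subsection{Band-limited test functions}

The proof of \eqref{dung} uses two derivatives of the solution of the Stein equation. We use only the norm
$$\|f\|_*=\|f\|_\infty+\|f\|_{L^2}+\sup_{0<u\le1}u^{-1/2}\|f(\cdot+u)-f\|_{L^2},$$
which allows $f$ to have jumps.

\begin{lem}\label{stein}
For $g\in\cB_\lambda$, the equation $f'(x)-xf(x)=g(x)-E[g(N)]$ has a solution $f\in\cB_\lambda$ with $\|f\|_*\le C\min(\|g\|_\infty,\|g\|_{L^1})$.
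\end{lem}
\begin{proof}
With $g$ as in \eqref{band}, put
$$f(x)=-\int\!\!\int_0^1\ii t\,e^{\ii stx-(1-s^2)t^2/2}\,ds\,\omega(dt).$$
Then $f\in\cB_\lambda$. The integrand of $f'(x)-xf(x)$ is the $s$-derivative of the exponential, so $f$ solves the equation. The bounded solution is unique, and therefore
$$f(y)=\int f_x(y)g(x)\,dx,\qquad f_x(y)=\frac{\varphi(x)}{\varphi(y)}\big(\ind_{\{x\le y\}}-\Phi(y)\big).$$
This gives $|f(y)|\le2\|g\|_\infty\Phi(y)\Phi(-y)/\varphi(y)\le C\|g\|_\infty/(1+|y|)$. The equation then gives $\|f'\|_\infty\le C\|g\|_\infty$. For $0<u\le1$ it follows that
$$|f(y+u)-f(y)|\le C\|g\|_\infty\min\big(u,(1+|y|)^{-1}\big).$$
Squaring and integrating, we get $\|f\|_*\le C\|g\|_\infty$.

For the other bound it suffices, by Minkowski's inequality, to show that $\|f_x\|_*\le C$. The function $f_x$ decreases from $0$ to $-\Phi(x)$ on $(-\infty,x)$, and from $\Phi(-x)$ to $0$ on $[x,\infty)$. Its oscillation is $1$ and its total variation is $2$, so $\|f_x\|_\infty\le1$ and $\|f_x(\cdot+u)-f_x\|_{L^2}^2\le2u$. Moreover $|f_x(y)|\le e^{-(x-y)^2/2}$ for $y$ between $0$ and $x$, and $|f_x(y)|\le C/(1+|y|)$ for other $y$. Hence $\|f_x\|_{L^2}\le C$.
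\end{proof}

The next lemma describes the Stein error of the exponentials,
$$H(t)=E[(F-\ii t)e^{\ii tF}].$$

\begin{lem}\label{split}
Suppose that $\lambda\cL_3(F)\le1/2$ and $\delta:=V_\lambda+\cL_3(F)\le1$. Then $z^2H=H_1+H_2$ on $[-\lambda,\lambda]$, where
$$\nl{H_1}\le4\delta,\qquad|H_2(t)|\le C\delta\big((1+|t|)^{-1/3}+V_\lambda|t|\big).$$
\end{lem}
\begin{proof}
Write $V=V_\lambda$. Formula \eqref{IBP} with $Y=1$ reads
$$\ii tz(t)E[e^{\ii tF}]=E[Fe^{\ii tF}]-\ii tE[\tilde Z_te^{\ii tF}].$$
Since $z-1=\ii t\beta$, this is equivalent to
$$z(t)H(t)=\ii tE[Y_te^{\ii tF}],\qquad Y_t=\beta(t)F+\tilde Z_t .$$
We multiply by $z(t)$ and apply \eqref{IBP} again, with $Y=Y_t$. The result is $z^2H=H_1+H_2$, where
\begin{align*}
H_1(t)&=\beta(t)\Big(E[F^2e^{\ii tF}]-\sum_jE[G_j\Delta_jF\,e^{\ii tT_jF}]\Big)-\sum_jE[G_j\,\Delta_jZ_t\,e^{\ii tT_jF}],\\
H_2(t)&=E[F\tilde Z_te^{\ii tF}]-\ii tE[Y_t\tilde Z_te^{\ii tF}].
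\end{align*}

\noindent\emph{Step 1. The term $H_1$.} We have $\nl{E[F^2e^{\ii tF}]}\le1$. The first series equals
$$E[Ze^{\ii tF}]+\sum_jE\big[G_j\Delta_jF\,(e^{\ii tT_jF}-e^{\ii tF})\big].$$
By Lemma \ref{norm} and \eqref{first}, its norm is at most $E|Z|+2\lambda\cL_3(F)\le3$. The norm of the second series is at most
$$\sum_jE\big[|G_j|\,\nl{\Delta_jZ_t}\big]\le\sqrt2\,V .$$
Thus $\nl{H_1}\le4\cL_3(F)+\sqrt2V\le4\delta$.

\noindent\emph{Step 2. The third moment of $F$.} Let $f(x)=2\int_0^x\min(|y|,M)\,dy$. By \eqref{cov}, \eqref{chain} and \eqref{first},
$$E[Ff(F)]\le2E|FZ|+2\cL_3(F)\le2(1+V)+2\cL_3(F)\le4 .$$
Letting $M\to\infty$ gives $E|F|^3\le4$.

\noindent\emph{Step 3. The term $H_2$.} Since $\|Y_t\|_2\le\delta$, the second term of $H_2$ is at most $\delta V|t|$ in modulus. The first is at most $V$, which is enough when $|t|\le2$.

Let $2<|t|\le\lambda$ and $u=\operatorname{sgn}(t)|t|^{-2/3}$, so that $|t|/2\le|t-u|\le\lambda$. We have
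$$\Big|F-\frac{1-e^{-\ii uF}}{\ii u}\Big|^2\le\min\big(2|F|,\tfrac12|u|F^2\big)^2\le|u|\,|F|^3 .$$
By Step 2,
$$|E[F\tilde Z_te^{\ii tF}]|\le2V|u|^{1/2}+|u|^{-1}\Big(|E[\tilde Z_te^{\ii tF}]|+|E[\tilde Z_te^{\ii(t-u)F}]|\Big).$$
Apply \eqref{decay} to $Y=\tilde Z_t$ at the frequencies $t$ and $t-u$. The right-hand side is then at most
$$2V|t|^{-1/3}+C|t|^{2/3}\big(V|t|^{-1}+V^2\big)\le CV\big(|t|^{-1/3}+V|t|\big).\qedhere$$
\end{proof}

We can now prove the first main result.

\begin{thm}\label{main}
Let $F=F(X)$ have mean zero, variance one and $\cL_2(F)<\infty$. If $\lambda>0$ and $\lambda\cL_3(F)\le1/2$, then for every $g\in\cB_\lambda$
$$|E[g(F)]-E[g(N)]|\le C\big(V_\lambda+\cL_3(F)+\lambda V_\lambda^2\big)\min\big(\|g\|_\infty,\|g\|_{L^1}\big).$$
\end{thm}
\begin{proof}
Let $\delta=V_\lambda+\cL_3(F)$. Suppose first that $\delta>1$. Then either $V_\lambda>1/2$ or $\lambda\le1$, so $\lambda\le\delta+4\lambda V_\lambda^2$. The claim follows from the trivial bound $2\|g\|_\infty$, because $\|g\|_\infty\le\lambda\|g\|_{L^1}/\pi$ by Fourier inversion.

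Now let $\delta\le1$ and take $f$ from Lemma \ref{stein}. As $f\in\cB_\lambda\cap L^2(\R)$, we can write $f(x)=\int_{-\lambda}^\lambda e^{\ii tx}\hat f(t)\,dt$ with $\hat f\in L^2$. Then
$$E[g(N)]-E[g(F)]=E[Ff(F)-f'(F)]=\int\frac{H_1}{z^2}\,\hat f\,dt+\int\frac{H_2}{z^2}\,\hat f\,dt .$$
The modulus of the first integral is at most $\nl{H_1/z^2}\|f\|_\infty\le16\delta\|f\|_\infty$.

For $b\ge1$ and $b\le|t|\le2b$ we have $|e^{\ii t/b}-1|\ge1/2$. The Cauchy--Schwarz inequality and Plancherel's theorem give
$$\int_{b\le|t|\le2b}|\hat f|\le C\sqrt b\,\|f(\cdot+1/b)-f\|_{L^2}\le C\|f\|_*,\qquad\int_{|t|\le1}|\hat f|\le C\|f\|_* .$$
By Lemma \ref{split}, the modulus of the second integral is therefore at most
$$C\delta\|f\|_*\Big(1+\sum_{k\ge0:\ 2^k\le\lambda}\big(2^{-k/3}+2^kV_\lambda\big)\Big)\le C\delta(1+\lambda V_\lambda)\|f\|_* .$$
Since $\lambda\delta V_\lambda\le\lambda V_\lambda^2+V_\lambda/2$, Lemma \ref{stein} completes the proof.
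\end{proof}

\begin{rem}
Let $\xi$ be independent of $F$ and $N$, with a density $q\in\cB_\lambda$. Then the densities of $F+\xi$ and $N+\xi$ differ by at most $C(V_\lambda+\cL_3(F)+\lambda V_\lambda^2)$, both uniformly and in $L^1$. To see this, apply the theorem to $q(x-\cdot)$ and to $\int h(x)q(x-\cdot)\,dx$, where $|h|\le1$ has compact support.
\end{rem}

\begin{rem}\label{sharp}
Let the $X_i$ be Rademacher variables and $R_n=n^{-1/2}\sum_{i\le n}X_i$.

(a) \emph{The range of $\lambda$ is optimal up to a constant.} For $F=R_n$ we have $\cL_3(F)=n^{-1/2}$ and $V_\infty\le Cn^{-1/2}$. With $\lambda=2\pi/\cL_3(F)$ and $g(x)=\cos(\lambda x)$, we have $E[g(F)]=1$ and $E[g(N)]\to0$.

(b) \emph{One cannot replace $V_\lambda$ by $\sqrt{Var(Z)}$.} Let $u\in C_c^\infty(\R)$ and let $F$ be the standardization of $U=R_n+\eta u(R_n)$, with $\eta>0$ small. From
$$\D_iU=n^{-1/2}X_i\big(1+\eta u'(R_n)+O(n^{-1/2})\big)$$
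we get $\cL_3(F)\to0$ and $\limsup_n\sqrt{Var(Z)}\le2\eta\|u'(N)\|_2+O(\eta^2)$. Suppose the modified theorem were true, and apply it to a band-limited Schwartz function $g$. Let $n\to\infty$, divide by $\eta$ and let $\eta\to0$. We obtain
$$\Big|\int g'v\varphi\Big|\le C\|u'(N)\|_2\|g\|_{L^1},\qquad v(x)=u(x)-E[u(N)]-xE[u'(N)].$$
Such $g$ are dense in $L^1$, so $|(v\varphi)'(0)|\le C\|u'(N)\|_2$. Hence $|u'(0)|\le C\|u'(N)\|_2$ for all $u\in C_c^\infty(\R)$, which is false.
\end{rem}

\subsection{Kolmogorov distance and short intervals}

Frequencies beyond $1/\cL_3(F)$ are controlled by
$$\Theta_F(t)=\sum_iE\big[1-\cos(t\Delta_iF)\big].$$

\begin{lem}\label{high}
For every real $F=F(X)\in L^2(P)$ with $\Lambda<\infty$ and every $t\in\R$,
$$\Theta_F(t)^2\,|E[e^{\ii tF}]|\le t^2\Lambda^2 .$$
\end{lem}
\begin{proof}
Fix $n$ and put $J=\sum_{i\le n}E''[1-e^{-\ii t(F-S_iF)}]$, so that $Je^{\ii tF}=\sum_{i\le n}\D_ie^{\ii tF}$. Since $\Delta_iF$ is symmetric,
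$$\theta:=E[J]=\sum_{i\le n}E[1-\cos(t\Delta_iF)]=\sum_{i\le n}E|\D_ie^{\ii tF}|^2\le\tfrac12t^2\Lambda^2 .$$
Also $|\Delta_jJ|\le|t|\sum_ia_{ij}$, so $\cL_2(J)\le\frac12t^2\Lambda^2$.

Let $\tilde J=J-\theta$. Then $\theta^2=\tilde J^2-\tilde JJ-\theta J$ and $E[Je^{\ii tF}]=0$. As $\D_i$ is an orthogonal projection, we get
$$\theta^2E[e^{\ii tF}]=E[\tilde J^2e^{\ii tF}]-\sum_{i\le n}E[\D_iJ\,\D_ie^{\ii tF}].$$
By \eqref{ES} and the Cauchy--Schwarz inequality, the modulus of the right-hand side is at most $\cL_2(J)+\sqrt{\cL_2(J)\theta}\le t^2\Lambda^2$. It remains to let $n\to\infty$.
\end{proof}

For the rest of this section we assume that $V_\infty$ and $\cL_3(F)$ are finite, and we put
\begin{equation}\label{eps}
\eps=V_\infty+\cL_3(F),\qquad\lambda=\frac1{2\eps},\qquad\tau(\kappa)=\Lambda\sup_{0<t\le\kappa}\frac{t^2}{\Theta_F(t)} .
\end{equation}
Theorem \ref{main} and Lemma \ref{high} become
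\begin{align}
|E[g(F)]-E[g(N)]|&\le C\eps\min(\|g\|_\infty,\|g\|_{L^1}),&&g\in\cB_\lambda,\label{low}\\
|E[e^{\ii tF}]|&\le\tau(\kappa)^2/t^2,&&0<|t|\le\kappa.\label{hi}
\end{align}
To separate the two ranges, fix a smooth even function $\rho:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let
$$\psi(x)=\frac1{2\pi}\int\rho(t/\lambda)e^{\ii tx}\,dt .$$
Then $\psi\in\cB_\lambda$ is real and $|\psi(x)|\le C\lambda/(1+\lambda^2x^2)$.

\begin{thm}\label{intervals}
Let $F=F(X)$ have mean zero and variance one, with $\cL_2(F)$ and $\eps$ finite. Then
$$\sup_x|P(F\le x)-\Phi(x)|\le C\eps .$$
Moreover, for every $\kappa>0$ with $\tau(\kappa)<\infty$ and every bounded interval $I$,
$$|P(F\in I)-P(N\in I)|\le C\big(1+\tau(\kappa)^2\big)\,\eps\,\Big(|I|+\frac1\kappa\Big)+\frac C\kappa .$$
\end{thm}
\begin{proof}
We use the Beurling--Selberg functions \cite{Vaa}: there exist real $g_\pm\in\cB_\kappa\cap L^1(\R)$ with
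$$g_-\le\ind_I\le g_+,\qquad\|g_\pm\|_\infty\le C,\qquad\|g_\pm-\ind_I\|_{L^1}\le2\pi/\kappa .$$
Hence
\begin{equation}\label{BS}
|P(F\in I)-P(N\in I)|\le\max_\pm|E[g_\pm(F)]-E[g_\pm(N)]|+C/\kappa .
\end{equation}
For the first claim take $\kappa=\lambda$, apply \eqref{low}, and let $I$ increase to a half-line.

For the second, let $g\in\cB_\kappa\cap L^1(\R)$. The function $g*\psi$ belongs to $\cB_\lambda$ and has $L^1$ norm at most $C\|g\|_{L^1}$. The Fourier transform of $g-g*\psi$ is bounded by $\|g\|_{L^1}$ and supported in $\{\lambda/2\le|t|\le\kappa\}$. By \eqref{low}, \eqref{hi} and $e^{-t^2/2}\le2/t^2$,
$$|E[g(F)]-E[g(N)]|\le C\big(1+\tau(\kappa)^2\big)\eps\|g\|_{L^1}.$$
We insert this into \eqref{BS}.
\end{proof}

\subsection{Total variation distance and point probabilities}

The second main result concerns integer-valued functionals.

\begin{thm}\label{lattice}
Let $W=W(X)$ be integer-valued, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Define $\eps$ and $\tau=\tau(\pi\sigma)$ by \eqref{eps} for $F=(W-\mu)/\sigma$, and suppose that $\cL_2(F)$, $\eps$ and $\tau$ are finite. Put
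$$d_k=P(W=k)-\frac1\sigma\varphi\Big(\frac{k-\mu}\sigma\Big),\qquad k\in\mathbb Z .$$
Then
$$\sigma\sup_k|d_k|+\sum_k|d_k|\le C(1+\tau^2)\,\eps .$$
\end{thm}
\begin{proof}
Let $x_k=(k-\mu)/\sigma$ and $\Psi(t)=E[e^{\ii tF}]$. We have
\begin{equation}\label{inv}
\sigma P(W=k)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\Psi(t)e^{-\ii tx_k}\,dt .
\end{equation}
Since $\sigma\Delta_iF$ is an integer,
$$8\cL_3(F)\ge\sum_iE|\Delta_iF|^3\ge2\cL_2(F)/\sigma\ge2/\sigma .$$
Thus $1/\sigma\le4\eps$, that is, $\lambda\le2\sigma$.

By \eqref{hi} and \eqref{inv}, $\sigma P(W=k)\le\frac1{2\pi}\int\min(1,\tau^2/t^2)\,dt\le\tau$. Also $\sum_k|d_k|\le2+1/\sigma$. These bounds prove the theorem when $\eps>1/2$, so we assume that $1\le\lambda\le2\sigma$.

We write $\sigma d_k=\ell_k+u_k-v_k$, where
\begin{align*}
\ell_k&=E[\psi(F-x_k)]-E[\psi(N-x_k)],\\
u_k&=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}(1-\rho(t/\lambda))\Psi(t)e^{-\ii tx_k}\,dt,\\
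v_k&=\frac1{2\pi}\int_\R(1-\rho(t/\lambda))e^{-t^2/2}e^{-\ii tx_k}\,dt .
\end{align*}
By \eqref{low} and \eqref{hi}, we have $|\ell_k|\le C\eps$ and $|u_k|\le C\tau^2/\lambda$. Clearly $|v_k|\le C/\lambda^2$. This proves the bound on $\sup_k|d_k|$.

For the sum, let $\mathcal K=\{k:|x_k|\le\lambda\}$. This set has at most $4\lambda\sigma$ elements, so $\sigma^{-1}\sum_{k\in\mathcal K}|v_k|\le C/\lambda$. The function
$$g=\sigma^{-1}\sum_{k\in\mathcal K}\operatorname{sgn}(\ell_k)\,\psi(\cdot-x_k)$$
belongs to $\cB_\lambda$ and satisfies $\|g\|_\infty\le C(1+\lambda/\sigma)\le C$. Hence \eqref{low} gives $\sigma^{-1}\sum_{k\in\mathcal K}|\ell_k|\le C\eps$.

Parseval's identity and \eqref{hi} give $\sigma^{-1}\sum_k|u_k|^2\le C\tau^4/\lambda^3$. By the Cauchy--Schwarz inequality, $\sigma^{-1}\sum_{k\in\mathcal K}|u_k|\le C\tau^2/\lambda$. Finally,
$$\sum_{k\notin\mathcal K}|d_k|\le P(|F|>\lambda)+\sigma^{-1}\sum_{k\notin\mathcal K}\varphi(x_k)\le C/\lambda .\qedhere$$
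\end{proof}

\section{Applications}

We first restate Theorem \ref{lattice} for a functional that is not normalized. A lower bound on the variance is part of the conclusion.

\begin{cor}\label{use}
Let $M\ge1$, and let $\mathcal S$ be a finite set of positive integers with greatest common divisor $1$. Let $W=W(X)\in L^2(P)$ be integer-valued, and suppose that for some $m>0$
\begin{align}
&\Lambda(W)^2+V_\infty(W)^2+\cL_3(W)\le Mm,\label{C1}\\
&\sum_iP(\Delta_iW=k)\ge m/M\quad\text{for all }k\in\mathcal S.\label{C2}
\end{align}
There are constants $m_0$ and $C$, depending only on $M$ and $\mathcal S$, such that if $m\ge m_0$, then $m/C\le\sigma^2\le Cm$ and
\begin{equation}\label{LLT}
\sup_k|d_k|\le\frac C{\sigma^2},\qquad\sum_k|d_k|\le\frac C\sigma .
\end{equation}
If $|\Delta_iW|\le L$ for all $i$, then \eqref{C1} may be replaced by $\Lambda(W)^2\le Mm$, and the constants depend also on $L$.
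\end{cor}
\begin{proof}
On $[-\pi,\pi]$, the function $\sum_{k\in\mathcal S}(1-\cos ks)$ vanishes only at $s=0$, and there to second order. So \eqref{C2} gives $\Theta_W(s)\ge cms^2$ on this interval, with $c>0$. By Lemma \ref{high} there is a constant $C_1$ such that
$$1-\tfrac12s^2\sigma^2\le|E[e^{\ii sW}]|\le\frac{C_1}{ms^2},\qquad0<s\le\pi .$$
For large $m$ we may take $s^2=2C_1/m$, and we get $\sigma^2\ge m/(2C_1)$. On the other hand, $\sigma^2\le\cL_2(W)\le Mm$.

For $F=(W-\mu)/\sigma$ we have $V_\infty(F)=V_\infty(W)/\sigma^2$, $\cL_3(F)=\cL_3(W)/\sigma^3$, $\Lambda(F)=\Lambda(W)/\sigma$ and $\Theta_F(t)=\Theta_W(t/\sigma)$. Hence $\eps\le C/\sigma$ and $\tau(\pi\sigma)\le C$, and Theorem \ref{lattice} applies. The last claim follows from Proposition \ref{Vbound}, $(ii)$.
\end{proof}

By the classical local Edgeworth expansion, both orders in \eqref{LLT} are attained by binomial laws with a fixed parameter other than $1/2$. In the examples we take $\mathcal S=\{1\}$, and constants may depend on the fixed parameters of the model.

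\begin{exam}\label{ER}
(Degree counts in the Erd\H{o}s--R\'enyi graph.) Fix $c>0$ and an integer $d\ge0$. Let $W$ be the number of vertices of degree $d$ in $G(n,p)$ with $p=c/n$. We show that \eqref{LLT} holds for all large $n$, with $\sigma^2$ of order $n$.

Let the $X_i$ be the edge indicators. Then $|\Delta_jW|\le2|X_j-X_j'|$. For $i\ne j$ we have $a_{ij}=0$ unless the two edges share a vertex, in which case
$$a_{ij}\le4|X_j-X_j'|(X_i+p).$$
By independence, $E(\sum_ia_{ij})^2\le Cp$. Thus $\Lambda(W)^2\le Cn$.

Next, $\Delta_iW=1$ when $X_i=0$, $X_i'=1$ and the endpoints of $i$ have degrees $d$ and $d+1$. Given $X_i=0$, these degrees are independent $\mathrm{Bin}(n-2,p)$ variables. The event therefore has probability of order $1/n$, and \eqref{C2} holds with $m=n$.
\end{exam}

\begin{exam}\label{GG}
(Degree counts in the germ--grain model.) Fix the dimension, a radius $r>0$ and an integer $d\ge0$. Let $X_1,\dots,X_n$ be independent and uniform on the cubic torus of volume $n$. Two points are neighbours if their distance is at most $r$, and $W$ counts the points with exactly $d$ neighbours. Again \eqref{LLT} holds for all large $n$, with $\sigma^2$ of order $n$.

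Let $c_i(x)$ be the change in the count when $x$ is added to $\{X_l:l\ne i\}$, so that $\Delta_iW=c_i(X_i)-c_i(X_i')$. A ball of radius $r$ is covered by a bounded number of sets of diameter at most $r$. Each of these sets contains at most $d+1$ points that have at most $d$ neighbours. Hence $c_i$ is bounded.

The value $c_i(x)$ depends only on the points within distance $2r$ of $x$. If $B_j$ is the union of the balls of radius $2r$ around $X_j$ and $X_j'$, it follows that
$$\sum_ia_{ij}\le C\big(1+\#\{i\ne j:X_i\in B_j\}\big).$$
Thus $\Lambda(W)^2\le Cn$.

To check \eqref{C2}, fix a unit vector $e$. We have $c_i(x)=0$ if exactly $d+2$ of the other points lie within distance $r$ of $x$ and all of them lie within $r/2$. We have $c_i(x)=1$ if the balls of radius $r/8$ around $x+\frac34re$ and $x+\frac54re$ contain $d$ and $d+1$ of the other points, and no further point lies within distance $r$ of $x$. By the Poisson limit for multinomial counts, the probability of seeing the first pattern at $X_i'$ and the second at $X_i$ tends to a positive number. So \eqref{C2} holds with $m=n$.
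\end{exam}

\begin{exam}\label{tri}
(Triangles in sparse graphs.) Let $W$ be the number of triangles in $G(n,p)$. Suppose that $p\le n^{-1/2}$ and that $np$ exceeds a large absolute constant. We show that \eqref{LLT} holds with an absolute constant, and that $\sigma^2$ has order $m=(np)^3$. Here the differences are not bounded uniformly in $n$.

Put $q=np^2\le1$, $\xi_i=X_i+p\le2$ and $\delta_j=|X_j-X_j'|$. Let
$$Q_i=\sum X_eX_{e'},\qquad\bar Q_i=\sum\xi_e\xi_{e'},$$
where both sums run over the paths $(e,e')$ of length two between the endpoints of $i$. Then $\Delta_iW=(X_i-X_i')Q_i$. The variable $\bar Q_i$ is a sum of independent terms in $[0,4]$ with total mean at most $4q$, so $E[\bar Q_i^l]\le Cq$ for $l=1,\dots,4$. This gives $\cL_3(W)\le Cn^2pq=Cm$. Moreover
$$P(\Delta_iW=1)=p(1-p)(n-2)p^2(1-p^2)^{n-3}\ge pq/C,$$
which is \eqref{C2}.

Fix $j$, and write $i\sim j$ if $i\ne j$ shares a vertex with $j$. In that case let $i^*$ be the third edge of the triangle spanned by $i$ and $j$, and put $w_i=\xi_i\xi_{i^*}$. Then $\sum_{i\sim j}w_i=2\bar Q_j$. Since $E[X_e|\cF_i]\le\xi_e$ for every edge $e$, we have
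$$|G_i|,\ a_i\le2\bar Q_i,\qquad|\Delta_jG_j|,\ a_{jj}\le\delta_j\bar Q_j,\qquad|\Delta_jG_i|,\ a_{ij}\le\delta_jw_i\quad(i\sim j).$$
For all other $i$, both $\Delta_jG_i$ and $a_{ij}$ vanish. In particular $\sum_ia_{ij}\le3\delta_j\bar Q_j$, so $\Lambda(W)^2\le Cm$.

For $i\sim j$, let $\bar Q_{i,j}$ be $\bar Q_i$ without the path through $j$, so that $\bar Q_i\le4+\bar Q_{i,j}$. Both inner sums in Proposition \ref{Vbound}, $(i)$ are at most $2\delta_j\Gamma_j$, where
$$\Gamma_j=\bar Q_j^2+\sum_{i\sim j}w_i(4+\bar Q_{i,j})$$
is independent of $\delta_j$. The variable $w_i$ has mean $4p^2$ and is independent of $(\bar Q_{i,j},\bar Q_{j,i})$. By the Cauchy--Schwarz inequality with weights $w_i$,
$$E[\Gamma_j^2]\le2E[\bar Q_j^4]+4\sum_{i\sim j}E[w_i]\,E\big[(4+\bar Q_{j,i})(4+\bar Q_{i,j})^2\big]\le Cq .$$
Hence $V_\infty(W)^2\le Cn^2pq=Cm$, and Corollary \ref{use} applies.
\end{exam}

\begin{rem}
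The total variation rate in Example \ref{ER} is known \cite{Fang}. The improvement in Examples \ref{ER} and \ref{GG} concerns point probabilities, for which the bounds of \cite{BRR,BBR} contain powers of $\log\sigma$. Those papers compare $W$ with a translated Poisson law, whose point probabilities are within $O(\sigma^{-2})$ of the Gaussian weights used here. For Example \ref{tri} with $p$ of order $n^{-\alpha}$, $1/2\le\alpha<1$, the local limit theorem was proved in \cite{RR} with a slower rate.
\end{rem}

\end{document}
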